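\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{\bf General Factors of Graphs in Single Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general factor problem asks for a subgraph of a given graph in which every vertex has a degree from its own list. We solve it on every $n$-vertex graph in time $4^n$ times a polynomial, whereas dynamic programming over degree vectors takes $2^{\Theta(n\log n)}$ steps on dense graphs. More generally, a sum of integer functions of the degrees, each bounded by $W$ in absolute value, can be minimized in time $4^nW$ times a polynomial. If all but $k$ of the functions are convex, then $4^n$ can be replaced by $4^k$, and on bipartite graphs by $2^k$. Under the strong exponential time hypothesis the base $2$ is optimal, and the base of $4^k$ cannot be brought below $3$. The algorithms rest on an inclusion--exclusion form of Tutte's factor theorem: if a factor does not exist, then the pairs violating Tutte's condition form as many chains of even size as of odd size.
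\end{abstract}

\section{Introduction}

Let $H=(V,E)$ be a graph with $V=\{1,\dots,n\}$. Loops and parallel edges are allowed, a loop adds two to the degree, and all subgraphs are spanning. For $G\subseteq H$ we write $d_v(G)$ for the degree of $v$ in $G$, and $d(G)\in\Z^V$ for the {\em degree sequence} of $G$. We abbreviate $d_v:=d_v(H)$. A subgraph with $d(G)=x$ is an {\em $x$-factor}. Tutte's theorem \cite{Tut} tells whether a single vector $x$ admits one. The following problem, studied by Deza and Onn \cite{DO}, asks for the best such vector.

\medskip\noindent{\bf Optimization over Degree Sequences.}
The input is a graph $H$ and a function $f_v:\{0,\dots,d_v\}\to\Z$ for each vertex $v$. The task is to minimize $\sum_v f_v(d_v(G))$ over $G\subseteq H$.

\medskip
Throughout, $W\geq1$ is an upper bound on all $|f_v(j)|$, and $O^*(\cdot)$ hides a factor polynomial in the length of the input. The best known special case is the {\em general factor problem} of Lov\'asz \cite{Lov2}, which asks for $G\subseteq H$ with each $d_v(G)$ in a given list $B_v$. It is obtained by letting $f_v$ be $0$ on $B_v$ and $1$ elsewhere, so it has $W=1$.

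Polynomial algorithms are known for lists with no gap longer than one \cite{Cor}, for convex functions \cite{AS,DO}, for concave functions \cite{OnnC}, and for graphs of bounded treewidth \cite{OnnT}. The general factor problem is NP-complete, and Onn \cite{OnnH} recently proved that the optimization problem is NP-hard even over complete graphs. For unrestricted instances, the best previous bound known to us is $O^*(\prod_v(d_v+1))$, obtained by scanning the edges and storing all reachable degree vectors. For dense simple graphs this is $2^{\Theta(n\log n)}$, as is the treewidth-based bound of \cite{MSS}. So it is natural to ask whether time $2^{O(n)}$ suffices.

We first record how much can be hoped for under the exponential time hypothesis (ETH) and its strong form (SETH) \cite{IP}.

\begin{proposition}\label{hard}
The following hold already for simple graphs.
\begin{enumerate}
\item Under ETH, the general factor problem cannot be solved in time $O^*(2^{o(n)})$.
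\item Let $\varepsilon>0$. Under SETH, the optimization problem with all but $k$ functions convex cannot be solved in time $O^*((3-\varepsilon)^kW)$, nor on bipartite graphs in time $O^*((2-\varepsilon)^kW)$.
\end{enumerate}
\end{proposition}

Our main result matches the first of these bounds up to the base.

\begin{theorem}\label{main}
The general factor problem can be solved in time $O^*(4^n)$. The optimization problem can be solved in time $O^*(4^nW)$, and in the same time one can count the distinct degree sequences of subgraphs of $H$ attaining each objective value.
\end{theorem}

In fact only the vertices with nonconvex functions need to appear in the exponent.

\begin{theorem}\label{few}
If all but $k$ of the functions are convex, then the optimization problem can be solved in time $O^*(4^kW)$, and in time $O^*(2^kW)$ if $H$ is bipartite.
\end{theorem}

All these algorithms are deterministic. By Proposition \ref{hard}, under SETH the bipartite base is optimal and general graphs need a larger one.

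Theorem \ref{few} solves the general factor problem in time $O^*(4^k)$ when all but $k$ lists are intervals or have the form $\{l,l+2,\dots,u\}$. Indeed, the distance to an interval is convex, and a list of the second kind becomes $\{u\}$ after $(u-l)/2$ loops are added. For bipartite graphs with $k$ vertices on one side and singleton lists on the other, it gives time $O^*(2^k)$. The algorithm of Gutin, Kim, Soleimanfallah, Szeider and Yeo \cite{GKSSY} for this case is doubly exponential in $k$.

The algorithms come from a structural theorem. A {\em pair} $\sigma=(S,T)$ consists of two disjoint subsets of $V$. Pairs are ordered by componentwise inclusion, and we put $V(\sigma):=S\cup T$. Let $e(A,B)$ be the number of edges between disjoint sets $A$ and $B$. Fix $x\in\Z^V$ and write $x(A):=\sum_{v\in A}x_v$. A component $K$ of $H-V(\sigma)$ is {\em odd} if $x(K)+e(K,T)$ is odd, and {\em even} otherwise. With $q(\sigma)$ the number of odd components, let
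\begin{equation}\label{phi}
\varphi(\sigma)\ :=\ q(\sigma)+e(S,T)-\sum_{v\in S}x_v-\sum_{v\in T}(d_v-x_v)\ .
\end{equation}
Call $\sigma$ an {\em obstruction} if $\varphi(\sigma)>0$. Tutte's theorem \cite{Tut} states that $H$ has an $x$-factor if and only if there is no obstruction. We show that the obstructions also satisfy an exact identity.

\begin{theorem}\label{chains}
For every graph $H$ and every $x\in\Z^V$, the sum of $(-1)^p$ over all chains of obstructions $\sigma_1<\dots<\sigma_p$, with $p\geq0$, is $1$ if $H$ has an $x$-factor and $0$ otherwise.
\end{theorem}

Tutte's theorem imposes $3^n$ conditions on $x$ at once. Each term of Theorem \ref{chains} involves only nested conditions, and these can be checked while the coordinates of $x$ are chosen one at a time.

For the lattice points of polymatroid base polytopes, formulas of this kind are versions of the Brianchon--Gram relation; see Derksen and Fink \cite{DF}, and \cite{ESS} for Coxeter analogues. This is the idea we use for bipartite graphs. It does not cover general graphs, where even an interior lattice point of the polytope of degree sequences, with even coordinate sum, may fail to be a degree sequence (Example \ref{ex}). The content of Theorem \ref{chains} is that the cancellation survives the odd components.

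Two questions remain open. Our bounds are single exponential when the function values have $O(n)$ bits, but we do not know whether the factor $W$ can be removed. Also, the best base in Theorem \ref{few} for general graphs is only located between $3$ and $4$, assuming SETH.

Section \ref{sh} contains the lower bounds. Section \ref{sc} proves the identity. Sections \ref{sa} and \ref{sf} derive Theorems \ref{main} and \ref{few} from it.

\section{Hardness}\label{sh}

We start with the lower bounds. ETH implies that $3$-SAT cannot be solved in time subexponential in the number of variables and clauses \cite{IPZ}. SETH states that there is no $\delta>0$ such that, for every $c$, the $c$-SAT problem on $N$ variables can be solved in time $O^*((2-\delta)^N)$. The grouping of variables below follows the lower bound for hitting sets in \cite{CDL}.

\begin{proof}[Proof of Proposition \ref{hard}]
1. Given a $3$-SAT formula, take a vertex for each variable, each literal and each clause. Join each literal to its variable and to the clauses containing it. Give variables the list $\{1\}$, literals the list $\{0,d_v\}$, and clauses the list $\{1,\dots,d_v\}$. The factors correspond to the satisfying assignments, and $n$ is linear in the number of variables and clauses.

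\smallskip
2. We use $s=1$ sign, namely $+$, for bipartite graphs, and $s=2$ signs $+,-$ for general graphs. Consider the following problem. We are given a $k$-set $X$, a number $\kappa\leq k$, and $m$ sets of signed elements of $X$. We ask whether all $m$ sets can be hit by at most $\kappa$ signed elements that are {\em consistent}, meaning that no element occurs with both signs.

We first reduce $c$-SAT to this problem. Fix a large constant $g$, and choose $w$ maximizing $\binom gw s^w$. This maximum is at least $(s+1)^g/(g+1)$. Let $p$ be its binary logarithm rounded down. Split the $N$ variables into $\lceil N/p\rceil$ groups of size at most $p$, and give each group $g$ elements of $X$. A {\em codeword} of a group is a consistent set of $w$ of its signed elements. Map the codewords of each group onto the truth assignments of its variables, and put $\kappa:=w\lceil N/p\rceil$.

For each group, require all sets of $sg-w+1$ of its signed elements to be hit. This forces at least $w$ choices in every group, so a solution consists of one codeword per group. Next, take each clause and each choice of codewords for its groups that falsifies it. Require a hit among the signed elements of these groups that lie outside the chosen codewords. This excludes exactly that choice. So a solution exists if and only if the formula is satisfiable. For fixed $c$ and $g$ the instance has polynomial size, and $k=g\lceil N/p\rceil$.

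Now build $H$ on $X$ and one new vertex for each of the $m$ sets. Join a set to $v$ by an edge if it contains $+v$, and by a path of length two with a new middle vertex if it contains $-v$. For $s=1$ this graph is bipartite. Let $D_v$ be the number of sets containing $-v$, and define
$$f_v(j):=\min\{0,\,1-(k+1)|j-D_v|\}\quad(v\in X),\qquad f_v(j):=(k+1)(|E|+1)|j-1|\quad(v\notin X).$$
The functions outside $X$ are convex and $W$ is polynomial. A subgraph in which some vertex outside $X$ has degree other than $1$ has value at least $k+1$. In any other subgraph each set selects one of its members. If $+v$ is selected $a_v$ times and $-v$ is selected $b_v$ times, then $v$ has degree $D_v+a_v-b_v$, and the value is
$$|\{v\in X: a_v\neq b_v\}|-(k+1)\sum_{v\in X}|a_v-b_v|\ .$$
The last sum is at most $m$, with equality exactly when the selected elements are consistent. Hence the optimal value is at most $\kappa-(k+1)m$ if and only if the hitting problem has a solution.

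We may assume $\varepsilon<1$. For $g$ large enough in terms of $\varepsilon$ alone, $g\log_2(s+1-\varepsilon)<p$. An $O^*((s+1-\varepsilon)^kW)$ algorithm would then solve $c$-SAT in time $O^*((2-\delta)^N)$ with $\delta>0$ independent of $c$, contradicting SETH.
\end{proof}

\section{Chains of obstructions}\label{sc}

This section proves Theorem \ref{chains}. For a finite poset $P$, let $\chi(P)$ be the sum of $(-1)^{|C|}$ over all chains $C\subseteq P$, including the empty chain. Thus $\chi(\emptyset)=1$. We use a standard cancellation.

\begin{lemma}\label{cone}
We have $\chi(P)=0$ if $P$ has a smallest or a largest element. The same holds if $P$ is a family of sets, ordered by inclusion, with a member $M$ such that $U\cap M\in P$ for all $U\in P$.
\end{lemma}

\begin{proof}
In the first case, adding or removing the extreme element matches the even chains with the odd ones. In the second case, given a chain, add or remove $U\cap M$, where $U$ is its smallest member not contained in $M$. If there is no such member, add or remove $M$. The result is a chain, and the operation is an involution.
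\end{proof}

Fix $H$ and $x$, and write $0:=(\emptyset,\emptyset)$. For a pair $\sigma=(S,T)$, the {\em capacity} of $v\in V(\sigma)$ is $y_v:=x_v$ if $v\in S$ and $y_v:=d_v-x_v$ if $v\in T$. Let $y(\sigma)$ be the sum of the capacities, so that
$$\varphi(\sigma)=q(\sigma)+e(S,T)-y(\sigma)\ .$$
Reducing \eqref{phi} modulo $2$ gives the familiar congruence $\varphi(\sigma)\equiv x(V)$.

We need a way to break ties between values of $\varphi$. Give a vertex $v$ the {\em digit} $1$ if $v\in V(\sigma)$, the digit $2$ if it lies in an odd component, and the digit $0$ otherwise. Let $\omega(\sigma)$ be the sum over $v$ of its digit times $3^v$, and define the {\em score}
$$\Phi(\sigma)\ :=\ (\varphi(\sigma),-\omega(\sigma))\ \in\ \Z^2\ .$$
Scores are compared lexicographically. Since $\omega(\sigma)$ determines $V(\sigma)$, the members of a chain have distinct scores.

The {\em residual instance} of $\sigma$ is the graph $H-V(\sigma)$, with its vertex labels kept, and the vector $x^\sigma_v:=x_v-e(v,T)$. Let $\varphi^\sigma$ and $\Phi^\sigma$ refer to it. For each of its pairs $\tau=(S',T')$ we have
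\begin{equation}\label{residual}
\varphi(\sigma\cup\tau)=\varphi^\sigma(\tau)+e(S,T)-y(\sigma)\ ,\qquad
\Phi(\sigma\cup\tau)-\Phi(\sigma)=\Phi^\sigma(\tau)-\Phi^\sigma(0)\ .
\end{equation}
Indeed, the components and their parities are the same in both instances. Passing to the residual instance lowers the total capacity of $V(\tau)$ by $e(S',T)+e(S,T')$, which accounts for the mixed terms in $e(S\cup S',T\cup T')$.

Define
$$\Up(\sigma):=\{\tau>\sigma:\Phi(\tau)>\Phi(\sigma)\}\ ,\qquad
\Down(\sigma):=\{\tau<\sigma:\Phi(\tau)>\Phi(\sigma)\}\ ,$$
and call $\sigma$ a {\em peak} if both sets are empty. We will show that each of these sets is empty or has $\chi=0$, and that there is only one peak.

The {\em tokens} of $\sigma$ are its odd components and the edges between $S$ and $T$. An edge token {\em touches} its two ends, and a component touches its neighbors in $V(\sigma)$. For $U\subseteq V(\sigma)$, let $N(U)$ be the number of tokens touching some vertex of $U$, and let
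$$h(U)\ :=\ \sum_{v\in U}y_v-N(U)\ .$$
Since $N$ is a coverage function, $h$ is supermodular.

\begin{lemma}\label{down}
If $h(U)<0$ for all nonempty $U\subseteq V(\sigma)$, then $\Down(\sigma)$ is empty. Otherwise $\chi(\Down(\sigma))=0$, and in particular $\Down(\sigma)$ is nonempty.
\end{lemma}

\begin{proof}
For $U\subseteq V(\sigma)$ put $\sigma-U:=(S\setminus U,T\setminus U)$ and $\psi(U):=\Phi(\sigma-U)-\Phi(\sigma)$. Up to reversing the order, $\Down(\sigma)$ is the family $P:=\{U:\psi(U)>(0,0)\}$.

Link two vertices of $V(\sigma)$ if they are adjacent in $H$ or have neighbors in the same component of $H-V(\sigma)$. The {\em blocks} $U_1,\dots,U_p$ of $U$ are the components of the graph of links induced on $U$. No token touches two blocks, so $h(U)=\sum_ih(U_i)$.

When we pass from $\sigma$ to $\sigma-U$, each block $U_i$ merges with all components adjacent to it into one new component $K_i$. All other components are unchanged and keep their parity. As $K_i$ has no edge to another block, it arises with the same parity when only $U_i$ is removed from $\sigma$. Therefore $\psi(U)=\sum_i\psi(U_i)$.

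Consider a single block $U_i$. If $K_i$ is even, then $\varphi$ changes by $h(U_i)$ and all digits on $K_i$ become $0$, so $\omega$ strictly decreases. If $K_i$ is odd, then $\varphi$ changes by $h(U_i)+1$ and all digits on $K_i$ become $2$, so $\omega$ strictly increases. In both cases
\begin{equation}\label{sandwich}
(h(U_i),0)\ <\ \psi(U_i)\ <\ (h(U_i)+1,0)\ .
\end{equation}
Summing the left inequality gives $\psi(U)\geq(h(U),0)$ for all $U$, strictly if $U\neq\emptyset$.

If $h\leq-1$ on nonempty sets, then the right inequality shows that $P$ is empty. Otherwise let $M$ be a maximizer of $h$ of largest cardinality. Then $M\neq\emptyset$ and $h(M)\geq0$, so $M\in P$. Let $U\in P$ have blocks $U_i$. If $U_i\not\subseteq M$, then $h(U_i\cup M)\leq h(M)-1$, and supermodularity gives $h(U_i\cap M)\geq h(U_i)+1$. Hence
$$\psi(U_i\cap M)\ \geq\ (h(U_i)+1,0)\ >\ \psi(U_i)\ .$$
If $U_i\subseteq M$, then of course $\psi(U_i\cap M)=\psi(U_i)$. The blocks of $U\cap M$ are the blocks of the sets $U_i\cap M$, so $\psi(U\cap M)=\sum_i\psi(U_i\cap M)\geq\psi(U)$. Thus $U\cap M\in P$, and Lemma \ref{cone} applies.
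\end{proof}

For $G\subseteq H$ let $\err(G):=\sum_v|d_v(G)-x_v|$. The next proof identifies a peak with the canonical Gallai--Edmonds type pair of Lov\'asz \cite{Lov1}. The min--max formula it yields is classical.

\begin{lemma}\label{peak}
There is exactly one peak. Moreover, $\max_\sigma\varphi(\sigma)=\min_{G\subseteq H}\err(G)$.
\end{lemma}

\begin{proof}
A pair of maximum score is a peak. Let $\sigma=(S,T)$ be any peak.

\smallskip\noindent{\em Factors in the components.}
Let $K$ be a component of $H-V(\sigma)$, let $x'$ be the restriction of $x^\sigma$ to $K$, and let $\varphi',\omega',\Phi'$ refer to the instance $(K,x')$. Scores are additive over components and $\Up(\sigma)$ is empty, so \eqref{residual} gives $\Phi'(\tau)\leq\Phi'(0)$ for all pairs $\tau$ of $K$. If $K$ is even, then $\varphi'(0)=0$, and $K$ has an $x'$-factor by Tutte's theorem.

If $K$ is odd, then $\varphi'(0)=1$, and $\omega'(\tau)<\omega'(0)$ for every $\tau\neq0$. So such $\tau$ have $\varphi'(\tau)\leq0$, and by parity $\varphi'(\tau)\leq-1$. Changing one coordinate of $x'$ by one changes each $\varphi'(\tau)$ by one, and turns $\varphi'(0)$ into $0$. Hence $K$ has both an $(x'+{\bf1}_u)$-factor and an $(x'-{\bf1}_u)$-factor for every $u\in K$, where ${\bf1}_u$ is the unit vector.

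\smallskip\noindent{\em A lower bound on the error.}
Given $G\subseteq H$, define the {\em load} $\ell_v$ to be $d_v(G)$ for $v\in S$ and $d_v-d_v(G)$ for $v\in T$. Every edge token adds one to the total load. For an odd component $K$, some edge leaving $K$ adds one to the total load, unless $G$ contains all edges from $K$ to $T$ and none from $K$ to $S$. In the latter case, parity forces $d_v(G)\neq x_v$ for some $v\in K$. With $D$ the union of the odd components, we get
$$\err(G)\ \geq\ \sum_{v\in V(\sigma)}(\ell_v-y_v)+\sum_{v\in D}|d_v(G)-x_v|\ \geq\ \varphi(\sigma)\ .$$
If $\err(G)=\varphi(\sigma)$, then the first inequality is tight. So $d_v(G)\geq x_v$ on $S$, $d_v(G)\leq x_v$ on $T$, and $d_v(G)=x_v$ on the even components.

\smallskip\noindent{\em Attaining the bound.}
Suppose that each edge token is given to one of its ends, and each odd component is given to a vertex it touches or to nobody, so that every $v\in V(\sigma)$ receives at least $y_v$ tokens. Build $G$ as follows.
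\begin{itemize}
\item Take all edges that meet $T$ and avoid $S$, and all edge tokens given to their end in $S$.
\item In each even component take an $x'$-factor.
\item If an odd component $K$ is given to $v$, choose an edge $uv$ with $u\in K$. If $v\in S$, add this edge and take an $(x'-{\bf1}_u)$-factor of $K$. If $v\in T$, delete it and take an $(x'+{\bf1}_u)$-factor.
\item If $K$ is given to nobody, take an $(x'\pm{\bf1}_u)$-factor, with any $u\in K$ and either sign.
\end{itemize}
The load of each $v\in V(\sigma)$ is the number of tokens it received. Outside $V(\sigma)$ there is one unit of error for each component given to nobody, and no other error. Thus $\err(G)=\varphi(\sigma)$.

By Lemma \ref{down}, $\sum_{v\in U}y_v\leq N(U)-1$ for every nonempty $U\subseteq V(\sigma)$. So Hall's theorem, applied to the vertices with positive demand, provides such a distribution of tokens. It does so even if one chosen vertex must receive at least $y_v+1$ tokens, or one chosen odd component must be given to nobody.

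\smallskip
It follows that $\varphi(\sigma)$ is the minimum error. Call $v$ {\em high} if some subgraph of minimum error has $d_v(G)>x_v$, and {\em low} if some such subgraph has $d_v(G)<x_v$. We have shown that the vertices of $S$ are high and not low, those of $T$ are low and not high, those in odd components are both, and the others are neither. This determines $S$ and $T$, so the peak is unique. It has maximum score, so it maximizes $\varphi$.
\end{proof}

We now count chains by their member of least score, as in Banchoff's critical point theorem for polyhedra \cite{Ban}.

\begin{lemma}\label{level}
For every $\theta\in\Z^2$, the set $P:=\{\sigma:\Phi(\sigma)>\theta\}$ is empty or has $\chi(P)=0$.
\end{lemma}

\begin{proof}
Use induction on the number of vertices, whose labels may be any distinct positive integers. Assume $P\neq\emptyset$. If $0\in P$, then Lemma \ref{cone} applies. This covers $V=\emptyset$. So let $0\notin P$.

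A nonempty chain in $P$ has a unique member $\sigma$ of least score. The rest of it is an arbitrary chain in $\Up(\sigma)$ together with an arbitrary chain in $\Down(\sigma)$. Hence
$$\chi(P)\ =\ 1-\sum_{\sigma\in P}\chi(\Up(\sigma))\,\chi(\Down(\sigma))\ .$$
By \eqref{residual}, $\Up(\sigma)$ is isomorphic to $\{\tau:\Phi^\sigma(\tau)>\Phi^\sigma(0)\}$. As $\sigma\neq0$, induction shows that it is empty or has $\chi=0$. The same holds for $\Down(\sigma)$ by Lemma \ref{down}. So the term of $\sigma$ is $1$ if $\sigma$ is a peak and $0$ otherwise. The unique peak has maximum score and therefore lies in $P$. Thus $\chi(P)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chains}]
Since $\omega\geq0$, the set of obstructions is $P=\{\sigma:\Phi(\sigma)>(0,0)\}$, and the sum in the theorem is $\chi(P)$. If there is an $x$-factor, then $P$ is empty and $\chi(P)=1$. Otherwise $P$ is nonempty by Tutte's theorem, and $\chi(P)=0$ by Lemma \ref{level}.
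\end{proof}

\begin{example}\label{ex}
Let $H$ be the path $1,2,3$ and let $x=(1,0,1)$. The obstructions are the four pairs $(\{2\},T)$ with $T\subseteq\{1,3\}$. Counting their chains by size gives $1-4+5-2=0$.

Next, let $H$ consist of three disjoint triangles and a vertex $c$ joined to one vertex of each, and let $x$ be all ones. Put weight $2/3$ on the three edges that meet no neighbor of $c$, and $1/3$ on all other edges. All weighted degrees are $1$, so $x$ is interior to the convex hull of the degree sequences. Also $x(V)$ is even. Yet $(\{c\},\emptyset)$ has three odd components and is an obstruction.
\end{example}

\section{Arbitrary functions}\label{sa}

We now sum the identity over all vectors $x$ at once. The dynamic program is stated in a form that also serves the next section.

Let $Z\subseteq V$ be a set of {\em terminals}. Each $v\in Z$ has a set $B_v\subseteq\{0,\dots,d_v\}$ of values and a cost function $g_v:B_v\to\Z$. An {\em assignment} is a vector $x\in\prod_{v\in Z}B_v$, and its cost is $g(x):=\sum_vg_v(x_v)$. A {\em letter} is a statement ``$v\in S$'' or ``$v\in T$'' with $v\in Z$, so that a pair on $Z$ is a set of letters. Number the letters $1,\dots,2|Z|$. Suppose that we are also given the following.
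\begin{itemize}
\item A list $\cA$ of pairs on $Z$ that contains $0$ and is {\em gradual}: if $\sigma<\tau$ are in $\cA$, then adding to $\sigma$ the first letter of $\tau\setminus\sigma$ gives a member of $\cA$.
\item Some disjoint subsets of $Z$, called {\em classes}. The vector $r(\sigma,x)$ records the parity of $x(C\setminus V(\sigma))$ for each class $C$.
\item A {\em test} $\gamma(\sigma,r,a)\in\{0,1\}$, computable in polynomial time.
\end{itemize}
A pair $\sigma\in\cA$ {\em passes} for $x$ if $\gamma(\sigma,r(\sigma,x),y(\sigma))=1$. Let $\cA(x)$ be the set of passing pairs. Put $R:=\sum_{\sigma\in\cA}2^{c(\sigma)}$, where $c(\sigma)$ is the number of classes not contained in $V(\sigma)$.

\begin{lemma}\label{dp}
If all costs are at most $W$ in absolute value, then the Laurent polynomial $\sum_x\chi(\cA(x))\,z^{g(x)}$, with the sum over all assignments, can be computed in time $O^*(RW)$.
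\end{lemma}

\begin{proof}
A {\em state} $(\sigma,r,a)$ consists of a pair $\sigma\in\cA$, a parity vector $r$ that vanishes on the classes contained in $V(\sigma)$, and an integer $0\leq a\leq\sum_{v\in V(\sigma)}d_v$. There are $O^*(R)$ states.

Fix a state. Let $x'$ range over the assignments to $Z\setminus V(\sigma)$ with parity vector $r$. With $a$ in the role of $y(\sigma)$, each $x'$ determines which pairs $\tau\geq\sigma$ pass. If $\tau$ passes, let $\mu(\tau)$ be the value of $\chi$ on the set of passing pairs strictly above $\tau$. Otherwise let $\mu(\tau):=0$. Sorting chains by their bottom element gives
\begin{equation}\label{bottom}
\mu(\sigma)\ =\ \gamma(\sigma,r,a)\Big(1-\sum_{\tau\in\cA,\ \tau>\sigma}\mu(\tau)\Big)\ .
\end{equation}
For $0\leq i\leq2|Z|$ define
$$F(\sigma,r):=\sum_{x'}z^{g(x')}\ ,\qquad A_i(\sigma,r,a):=\sum_{x'}z^{g(x')}\sum_\tau\mu(\tau)\ ,$$
where $\tau$ runs over the members $\tau\geq\sigma$ of $\cA$ for which all letters of $\tau\setminus\sigma$ exceed $i$. Let $A'_i$ be the same sum without the term $\tau=\sigma$. Then
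\begin{align*}
A'_i(\sigma,r,a)\ &=\ \sum_{l>i}\ \sum_{j\in B_v}z^{g_v(j)}A_l(\sigma+l,r',a')\ ,\\
A_i(\sigma,r,a)\ &=\ A'_i(\sigma,r,a)+\gamma(\sigma,r,a)\big(F(\sigma,r)-A'_0(\sigma,r,a)\big)\ .
\end{align*}
In the first line, $l$ runs over the letters whose terminal $v$ lies outside $V(\sigma)$ and for which $\sigma+l\in\cA$. The vector $r'$ is $r$ with $j$ subtracted modulo $2$ in the class of $v$, if there is one. The number $a'$ is $a+j$ if $l$ puts $v$ in $S$, and $a+d_v-j$ if $l$ puts $v$ in $T$. Terms for which $(\sigma+l,r',a')$ is not a state are zero.

The first equation sorts the terms by the first letter $l$ of $\tau\setminus\sigma$ and the value $j$ of its terminal. No term is missed because $\cA$ is gradual. The second equation is \eqref{bottom}.

Each $F(\sigma,r)$ is computed in time $O^*(W)$ by processing the terminals one at a time, class by class, with one parity bit. The two equations then give all $A_i$, in order of decreasing $|V(\sigma)|$. Every polynomial has $O^*(W)$ coefficients. These have polynomially many bits, being signed counts of assignments and chains. Each state needs polynomially many shifts and additions of polynomials. Finally $\chi(\cA(x))=1-\sum_{\tau\in\cA}\mu(\tau)$, so the answer is $\sum_r\big(F(0,r)-A_0(0,r,0)\big)$.
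\end{proof}

We will also need to minimize $\err(G)$ for a given $x$ in polynomial time. For simple graphs this is an instance with convex functions, and these are solvable in polynomial time \cite{AS,DO}. Loops and parallel edges are removed by replacing each edge with a path of length three whose inner vertices get a large multiple of the function $|j-1|$.

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{dp} with $Z:=V$, $B_v:=\{0,\dots,d_v\}$ and $g_v:=f_v$. Let $\cA$ consist of all pairs, and let every vertex form its own class. Each vertex is in $S$, in $T$, or outside with one of two parities, so $R=4^n$. The number $q(\sigma)$ is determined by $\sigma$ and $r(\sigma,x)$. So we may take the test to be $q(\sigma)+e(S,T)>a$, and then $\cA(x)$ is the set of obstructions. By Theorem \ref{chains}, the polynomial computed is
$$\sum_{x\,\in\,\{d(G)\,:\,G\subseteq H\}}z^{\sum_vf_v(x_v)}\ .$$
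Its coefficients are the required counts, and its least exponent is the optimal value.

To find an optimal $x$, shrink the sets $B_v$ to singletons one after another, each time trying all values and keeping one that preserves the least exponent. Then find an $x$-factor by minimizing $\err(G)$. The general factor problem is the case of $0/1$ functions.
\end{proof}

\section{Few nonconvex functions}\label{sf}

To prove Theorem \ref{few} we restrict the identity to a set $Z$ of terminals. The {\em trace} of a pair $(S,T)$ is $(S\cap Z,T\cap Z)$. The following is a counting form of Quillen's fiber lemma \cite{Qui}.

\begin{lemma}\label{trace}
Let $P$ be a set of pairs such that, for every pair $\rho$, the set $\{\sigma\in P:\sigma\geq\rho\}$ is empty or has $\chi=0$. Let $Q$ be the set of traces of members of $P$. Then $\chi(Q)$ is $1$ if $P$ is empty and $0$ otherwise. The hypothesis holds when $P$ is the set of obstructions.
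\end{lemma}

\begin{proof}
Sum $(-1)^{|C|+|C'|}$ over all chains $C\subseteq Q$ and $C'\subseteq P$ such that $\rho\leq\sigma$ for all $\rho\in C$ and $\sigma\in C'$. If $C$ is nonempty, then the sum over $C'$ vanishes by the hypothesis applied to the top of $C$. So the total is $\chi(P)$. If $C'$ is nonempty with bottom $\sigma$, then $C$ ranges over the chains of a poset whose largest element is the trace of $\sigma$, and the sum over $C$ vanishes. So the total is also $\chi(Q)$. Taking $\rho=0$ in the hypothesis gives the first claim.

By \eqref{residual}, the obstructions $\sigma\geq\rho$ correspond to the pairs $\tau$ with $\Phi^\rho(\tau)>(b,0)$, for a suitable integer $b$. So the last claim follows from Lemma \ref{level}.
\end{proof}

We will turn the costs of the convex vertices into additional terminals. There are many of these, but they are tied together so that obstructions have only polynomially many traces on them. As in \cite{AS,DO}, a convex function is represented by its successive differences.

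\begin{proof}[Proof of Theorem \ref{few}]
Let $X$ be a set of $k$ vertices such that all functions on $Y:=V\setminus X$ are convex. In the bipartite case let $I,J$ be the two sides and put $Y^+:=Y\cap I$. In the general case put $Y^+:=\emptyset$.

\smallskip\noindent{\em The extended graph.}
Give each $v\in Y$ exactly $d_v$ {\em units}. Its $j$th unit has cost $f_v(j)-f_v(j-1)$ if $v\in Y^+$, and $f_v(d_v-j)-f_v(d_v-j+1)$ otherwise. By convexity these costs are nondecreasing in $j$. Number all units $1,\dots,L$ so that their costs satisfy $c_1\leq\dots\leq c_L$. Note that $L\leq2|E|$ and $|c_t|\leq2W$. Put $m:=n+12|E|$, and extend $H$ to a graph $H'$ as follows.
\begin{itemize}
\item For each unit $t$ add a {\em hub} $w_t$, and join it to the vertex $v$ that owns the unit. Use an edge if $v\notin Y^+$, and a path of length two with a new {\em middle} vertex if $v\in Y^+$. The new edge at $w_t$ is the $t$th {\em spoke}.
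\item For $2\leq t\leq L$ add a vertex $u_t$, with $m$ parallel edges to $w_{t-1}$ and $m$ parallel edges to $w_t$.
\end{itemize}
Prescribe degree $d_v(H)$ for $v\in Y$, degree $1$ for the middle vertices, and degree $m$ for the $u_t$. The remaining vertices form the set of terminals $Z:=X\cup\{w_1,\dots,w_L\}$. A terminal $v\in X$ takes any value $0\leq x_v\leq d_v$, at cost $f_v(x_v)$. The hub $w_t$ takes the value $m+b_t$ if $t<L$, and the value $b_L$ if $t=L$, where $b_t\in\{0,1\}$. Its cost is $c_tb_t$. An assignment together with the prescribed degrees gives a vector $x$ on $H'$. Call the assignment {\em feasible} if $H'$ has an $x$-factor.

We claim that the optimal value of the original problem is the least cost of a feasible assignment plus the constant
$$c_0\ :=\ \sum_{v\in Y^+}f_v(0)+\sum_{v\in Y\setminus Y^+}f_v(d_v(H))\ .$$
Consider an $x$-factor of $H'$, and let $G$ be its restriction to $H$. Let $s_t\in\{0,1\}$ indicate whether it uses the $t$th spoke. Let $j_t$ be the number of edges it uses between $u_t$ and $w_t$, with $j_1:=j_{L+1}:=0$. The degree condition at $w_t$ reads $b_t-s_t=j_t-j_{t+1}$. Hence
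$$\sum_tc_tb_t-\sum_tc_ts_t\ =\ \sum_{t=2}^L(c_t-c_{t-1})j_t\ \geq\ 0\ .$$
Suppose that $p$ spokes of units of $v\in Y$ are used. Then $d_v(G)=p$ if $v\in Y^+$, and $d_v(G)=d_v(H)-p$ otherwise. These units cost at least as much as the first $p$ units of $v$, whose costs telescope. It follows that $\sum_vf_v(d_v(G))\leq c_0+g(x)$.

Conversely, given $G\subseteq H$, use the spokes of the first $p$ units of each $v\in Y$, with $p$ determined by $d_v(G)$ as above. Take $b_t:=s_t$ and $j_t:=0$. This extends $G$ to a factor of $H'$ for which equality holds, and proves the claim. Below, pairs and obstructions refer to $H'$.

\smallskip\noindent{\em The traces of obstructions.}
For a pair $\sigma=(S,T)$, let $\pi$ be $1$ on $S$, $-1$ on $T$, and $0$ elsewhere. Write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. Then \eqref{phi} becomes
$$\varphi(\sigma)\ =\ q(\sigma)-\sum_v\pi(v)x_v-\sum_{uv\in E(H')}(\pi(u)+\pi(v))^-\ .$$
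For each $t\geq2$, collect the terms of the edges at $u_t$, of the value $m$ at $u_t$, and of the summand $m$ in the value at $w_{t-1}$. Together they give
$$-m\Big((\pi(u_t)+\pi(w_{t-1}))^++(\pi(u_t)+\pi(w_t))^-\Big)\ .$$
We have $q(\sigma)\leq n+3L$, and the remaining parts of the values $x_v$ sum to at most $2|E|+2L$. So all other terms total at most $m$. Therefore every obstruction, for every assignment, satisfies
\begin{equation}\label{monotone}
\pi(w_{t-1})\ \leq\ -\pi(u_t)\ \leq\ \pi(w_t)\qquad(2\leq t\leq L)\ .
\end{equation}
Thus the hubs in $T$ form an initial segment of $w_1,\dots,w_L$, and those in $S$ form a final segment. Moreover, the remaining hubs all lie in one component of $H'-V(\sigma)$.

Let $\cA$ consist of all pairs on $Z$ whose hubs in $T$ form an initial segment and whose hubs in $S$ form a final segment. It contains the trace of every obstruction. Number the letters so that ``$w_t\in T$'' come in increasing order of $t$ and ``$w_t\in S$'' come in decreasing order of $t$. Then $\cA$ is gradual.

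\smallskip\noindent{\em General graphs.}
Let each vertex of $X$ form a class, and let the hubs form one more class. Then $R\leq2(L+1)^24^k$. We construct a test under which $\rho=(S,T)\in\cA$ passes exactly when it is the trace of an obstruction.

Suppose that two assignments have the same $r(\rho,x)$ and the same $y(\rho)$. An obstruction with trace $\rho$ for one of them has the same value of $\varphi$ for the other. Indeed, the total capacity is the same, and by \eqref{monotone} so is the parity of every component. Given $r$, we may therefore use any allowed values on $Z\setminus V(\rho)$ with parity vector $r$. Such values are easy to find, and if there are none then the outcome of the test is irrelevant. By \eqref{residual}, the test we need is
$$e(S,T)+\max\{\varphi^\rho(\tau)\,:\,V(\tau)\cap Z=\emptyset\}\ >\ a\ .$$

To compute the maximum, add $\lambda$ loops at each terminal of the residual instance and raise its value by $\lambda$, where $\lambda$ is even. This changes no component and no parity, and raises both possible capacities of each terminal by $\lambda$. For a large enough $\lambda$ of polynomial magnitude, every pair containing a terminal has negative $\varphi$, whereas $\varphi(0)\geq0$. So the required maximum is the maximum of $\varphi$ over all pairs of the new instance. By Lemma \ref{peak} this is its minimum error, which is computable in polynomial time.

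By Lemma \ref{trace} and Tutte's theorem, $\chi(\cA(x))$ is now $1$ for feasible assignments and $0$ for the others. So Lemma \ref{dp} gives the least cost of a feasible assignment in time $O^*(4^kW)$. As in the proof of Theorem \ref{main}, we find such an assignment and a factor of $H'$ for it. The restriction of this factor to $H$ is optimal.

\smallskip\noindent{\em Bipartite graphs.}
Here $H'$ is bipartite. Its side $I'$ consists of $I$ and the hubs, and $J'$ is the other side. Call an assignment {\em balanced} if $x(I')=x(J')$. Feasible assignments are balanced. Call a pair {\em straight} if $S\subseteq I'$ and $T\subseteq J'$, and for such a pair put
$$\varphi_0(\sigma)\ :=\ e(S,T)-y(\sigma)\ =\ x(T)-x(S)-e(I'\setminus S,T)\ .$$
Let $P$ be the set of straight pairs with $\varphi_0>0$. By the max-flow min-cut theorem, a balanced assignment is feasible if and only if $P$ is empty; this is Ore's criterion, see \cite[Chapter 21]{Sch}.

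A straight pair is determined by the set $U=V(\sigma)$. The function $\varphi_0$ is supermodular in $U$, because $e(S,T)$ counts the edges inside $U$. Suppose that some member of $P$ is at least $\rho$, and let $M$ maximize $\varphi_0$ among the supersets of $V(\rho)$. Then $M\in P$, and $\varphi_0(U\cap M)\geq\varphi_0(U)$ for every $U\supseteq V(\rho)$. By Lemma \ref{cone}, $P$ satisfies the hypothesis of Lemma \ref{trace}.

Since $\varphi_0\leq\varphi$, the traces of members of $P$ lie in $\cA$. Keep only the straight members of $\cA$, which still form a gradual list, and use no classes. Then $R\leq(L+1)2^k$. A pair $\rho$ is the trace of a member of $P$ exactly when
$$\max\{\varphi_0(\sigma)+y(\rho)\,:\,\sigma\text{ is straight with trace }\rho\}\ >\ y(\rho)\ .$$
The left side does not depend on the assignment. It is the maximum of a supermodular function, and so is computable in polynomial time \cite[Chapter 45]{Sch}. This is our test.

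It remains to separate the balanced assignments from the others. Choose an integer $\Lambda=O^*(W)$ exceeding $2|g(x)|$ for all assignments. Add $\Lambda x_v$ to the cost of each terminal in $I'$, and subtract $\Lambda x_v$ from the cost of each terminal in $J'$. The new cost determines both $g(x)$ and whether $x$ is balanced. Apply Lemma \ref{dp} with the new costs, and read only the coefficients belonging to balanced assignments. By Lemma \ref{trace} these count the feasible assignments of each cost. This takes time $O^*(2^kW)$, and an optimal subgraph is recovered as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Apollonio, N., Seb\H{o}, A.: Minconvex factors of prescribed size in graphs. SIAM Journal on Discrete Mathematics 23:1297--1310 (2009)

\bibitem{Ban} Banchoff, T.: Critical points and curvature for embedded polyhedra. Journal of Differential Geometry 1:245--256 (1967)

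\bibitem{Cor} Cornu\'ejols, G.: General factors of graphs. Journal of Combinatorial Theory, Series B 45:185--198 (1988)

\bibitem{CDL} Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlstr\"om, M.: On problems as hard as CNF-SAT. ACM Transactions on Algorithms 12, Article 41 (2016)

\bibitem{DF} Derksen, H., Fink, A.: Valuative invariants for polymatroids. Advances in Mathematics 225:1840--1892 (2010)

\bibitem{DO} Deza, G., Onn, S.: Optimization over degree sequences of graphs. arXiv:1908.09278 (2019)

\bibitem{ESS} Eur, C., Sanchez, M., Supina, M.: The universal valuation of Coxeter matroids. Bulletin of the London Mathematical Society 53:798--819 (2021)

\bibitem{GKSSY} Gutin, G., Kim, E.J., Soleimanfallah, A., Szeider, S., Yeo, A.: Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. arXiv:1106.3527 (2011)

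\bibitem{IP} Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences 62:367--375 (2001)

\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63:512--530 (2001)

\bibitem{Lov1} Lov\'asz, L.: Subgraphs with prescribed valencies. Journal of Combinatorial Theory 8:391--416 (1970)

\bibitem{Lov2} Lov\'asz, L.: The factorization of graphs II. Acta Mathematica Academiae Scientiarum Hungaricae 23:223--246 (1972)

\bibitem{MSS} Marx, D., Sankar, G.S., Schepper, P.: Degrees and gaps: tight complexity results of general factor problems parameterized by treewidth and cutwidth. arXiv:2105.08980 (2021)

\bibitem{OnnT} Onn, S.: Degree sequence optimization in bounded treewidth. arXiv:2303.12560 (2023)

\bibitem{OnnC} Onn, S.: Concave degree sequence optimization. arXiv:2612.26634 (2026)

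\bibitem{OnnH} Onn, S.: Line sum optimization is hard. arXiv:2612.26553 (2026)

\bibitem{Qui} Quillen, D.: Homotopy properties of the poset of nontrivial $p$-subgroups of a group. Advances in Mathematics 28:101--128 (1978)

\bibitem{Sch} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\bibitem{Tut} Tutte, W.T.: The factors of graphs. Canadian Journal of Mathematics 4:314--328 (1952); see also Graph factors. Combinatorica 1:79--97 (1981)

\end{thebibliography}

\end{document}
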